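# Generic Recovery of Structure and Sampling Rate for Finite-State Dynamic Graphs with Self-Loops and Unobserved Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies time series in which an unknown number of variables are never measured and the others are measured every $u$-th time-step, with $u$ unknown. We consider stationary finite-state dynamic graphs of Markov order 1 without contemporaneous causation, in which every variable has a self-loop and is an ancestor of an observed variable. Suppose that every variable has at least three states and that none is isolated. We prove that, for almost all transition probabilities, the distribution of the measurements determines $u$, the unobserved variables, the full graph and all transition probabilities, up to relabeling. Uniqueness holds among models that are themselves generic or have no more parameters. One observed variable is enough, and feedback is unrestricted.

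## 1. Background and Terminology

**1.1. Introduction.** A time series can miss a causal system in two ways: it can omit variables, and it can omit time-steps. For example, suppose $V_1^{t-1}\to V_2^t$, $V_2^{t-1}\to V_3^t$ and $V_3^{t-1}\to V_1^t$, and each variable also depends on its own past. If we record only $V_1$, and only at every fifth step, we see a single series whose values are dependent at all lags. Davis, Kummerfeld, Danks and Plis [1] compute the observed graph from a known, fully sampled graph. A learner has to go in the opposite direction, usually without knowing the sampling rate. We show that the measurements contain enough information to do so. In the example, if the variables have three states and generic transition probabilities, the one recorded series determines the three-variable cycle, its probabilities and the number five.

The closest earlier results treat the two omissions separately. For undersampling with every variable measured, graphical methods return a class of compatible graphs and rates [2, 3, 4]. Identification results are known for linear non-Gaussian systems [5] and through proxies, where a later measurement of a variable stands in for a skipped one [6]. For fully sampled linear systems, Geiger et al. [7] identify effects among observed variables when these are at least as numerous as the unobserved ones, and Salehkaleybar et al. [8] recover the lengths of latent paths. The identification theorems of [9, 10, 11] cover discrete latent chains, but treat the unobserved state as one variable and assume full sampling. Boyen, Friedman and Koller [12] give a heuristic search for unobserved variables in discrete dynamic graphs. I know of no earlier theorem that identifies both an unobserved finite-state graph and an unknown sampling rate.

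The difficulty is that the causal structure appears as a factorization of the one-step transition matrix $T$, which the power $T^u$ does not inherit. The measurements determine $T^u$ only up to a change of basis. A competing model may then use any root of $T^u$, of any order, which is a form of the aliasing problem [13]. Most of this paper is devoted to excluding those roots.

The change of basis comes from classical realization theory [14]. Our comparison of derivatives at two generic points follows an idea used by Connelly [15] in rigidity theory.

**1.2. Assumptions.** A *model* consists of the following:

- a finite directed graph $\mathcal G_W$ and a nonempty set $O\subseteq W$ of observed variables;
- for each $j\in W$, a finite set $S_j$ of at least two states;
- for each $j\in W$, a table of positive probabilities $P_j(\cdot\mid x)$ on $S_j$, depending on the previous joint state $x$ only through the parents $pa(j)$;
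- an integer rate $u\ge1$.

Given the previous joint state, the variables update independently. Thus the Markov order is 1 and there is no contemporaneous causation, as in [1]. The process is stationary. Its *observed law* is the joint distribution of the variables in $O$ at times $0,u,2u,\dots$, as a sequence without time stamps.

We require two things of every model.

**(A1)** Every variable has a self-loop: $j\in pa(j)$.

**(A2)** Every variable is observed or is an ancestor of an observed variable.

Assumption (A2) loses nothing, since other variables do not affect the observed law. A variable is *isolated* if its self-loop is its only edge.

The free parameters are the switching probabilities $P_j(e\mid x_{pa(j)})$ with $e\ne x_j$. They form a vector $\theta\in\mathbb R^d$. A model is *generic* if the coordinates of $\theta$ are algebraically independent over $\mathbb Q$. This excludes a set of Lebesgue measure zero.

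**1.3. Mathematical Notation.** For $B\subseteq W$ let $S_B=\prod_{j\in B}S_j$, and let $N=|S_W|$. The transition matrix

$$T_\vartheta(x,y)=\prod_{j\in W}P_j(y_j\mid x)$$

is polynomial in the parameters, so it is defined for every $\vartheta\in\mathbb C^d$. We drop the subscript when the parameter is clear, and write $\dot T[v]$ for the derivative in direction $v$. The tables are marginals of $T$, so $\dot T[v]=0$ only if $v=0$. We have

$$T_{\varepsilon\vartheta}=I+\varepsilon Q_\vartheta+O(\varepsilon^2),$$

where $Q_\vartheta$ is linear in $\vartheta$. Its $(x,y)$ entry is $P_j(y_j\mid x)$ if $x$ and $y$ differ exactly at $j$, and zero if they differ at two or more variables.

For $p\in S_B$, let $E_p$ be the diagonal projection onto $\{x:x_B=p\}$. These projections span an algebra $\mathcal A(B)$ and divide any matrix $Z$ into blocks $Z_{pq}$. If $Z$ is block diagonal we write $Z_p$ for $Z_{pp}$. Let $\mathbf 1$ be the all-ones column, let $[X,Z]=XZ-ZX$, and put

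$$\mathfrak g(B)=\{X:\ X\text{ commutes with }\mathcal A(B),\ X\mathbf 1=0\}.$$

When $B$ is a single variable $i$, the blocks of $T$ are

$$T_{ce}=D_{ce}K_c\qquad(c,e\in S_i).$$

Here $K_c$ is the transition matrix of the other variables when $x_i=c$, and $D_{ce}$ is diagonal with entries $P_i(e\mid c,h)$, $h\in S_{W\setminus\{i\}}$. Each $D_{ce}$ lies in the algebra $\mathcal P_i$ of diagonal matrices whose entries depend only on $pa(i)\setminus\{i\}$. Since $K_c=I$ at $\vartheta=0$, it is invertible in a generic model.

We use three standard facts about derivations in characteristic zero [16, Chapter VIII]. A derivation can be prescribed freely on algebraically independent elements. It extends to every finitely generated field extension. A finitely generated extension is algebraic exactly when no nonzero derivation of it vanishes on the base field. Derivations act on matrices entrywise.

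**1.4. Formal Statement of the Backward Inference Problem.** Fix a generic model $\mathcal M$ whose observed variables each have at least three states. A *rival* is a model $\mathcal M'$ with the same observed variables, observed states and observed law, which either is generic or has $d'\le d$ parameters. Primes mark objects belonging to the rival. Its graph, its unobserved state spaces and its rate $u'$ may all differ from those of $\mathcal M$.

The backward inference problem asks whether every rival is a *relabeling* of $\mathcal M$, that is, whether it differs only in the names of unobserved variables and their states. Theorem 5.1 says that this is so when no variable of $\mathcal M$ is isolated and all have at least three states. Some restriction on rivals is unavoidable, since one can always add an edge that a table ignores.

## 2. Joint Equations for Two Models

In this section we show that a rival yields a root of $T^u$ after a change of basis.

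**2.1. Absorbing Parameters.** Choose one state of each variable and call it $*$. A parameter is *absorbing* if each variable can only keep its state or switch to $*$. These parameters form a linear subspace $\mathcal T\subseteq\mathbb C^d$. As coordinates on it we use the staying probabilities $\tau_j(x_{pa(j)})$ with $x_j\neq *$.

On $\mathcal T$ the matrix $T$ is triangular if states are ordered by their number of $*$'s. Its eigenvalues are

$$\lambda_x=\prod_{j:\,x_j\ne *}\tau_j(x_{pa(j)}),\qquad x\in S_W. \tag{2.1}$$

By (A1) these are distinct monomials. Therefore the Zariski open set

$$\mathcal U=\{\vartheta\in\mathbb C^d:\ T_\vartheta^u\text{ has }N\text{ distinct nonzero eigenvalues}\}$$

meets $\mathcal T$. It is connected, and it contains the generic point $\theta$.

**Lemma 2.1.** *In any generic model, $T^u$ and $\mathcal A(O)$ generate the algebra of all $N\times N$ matrices.*

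*Proof.* First consider the algebra generated by $Q=Q_\theta$ and $\mathcal A(O)$. Suppose it contains $\mathcal A(B)$, and let $p,q\in S_B$ differ exactly at $j$. Then $E_pQE_qQE_p$ is diagonal, with nonzero entries $P_j(q_j\mid p,h)P_j(p_j\mid q,h)$ for $h\in S_{W\setminus B}$. Two such entries are equal exactly when their values of $h$ agree on $pa(j)\setminus B$. Taking polynomials in these matrices, we obtain $\mathcal A(B\cup pa(j))$.

By (A2), we eventually obtain $\mathcal A(W)$. The products $E_xQE_y$ then generate all matrix units.

Words that form a basis of the matrix algebra still do so when $Q$ is replaced by $(T_{\varepsilon\theta}-I)/\varepsilon$ for small $\varepsilon$. So $T_\vartheta$ and $\mathcal A(O)$ generate all matrices for some $\vartheta$. This is certified by a nonzero polynomial over $\mathbb Q$, and hence holds at $\theta$. Finally, $T$ is a polynomial in $T^u$ because $\theta\in\mathcal U$. □

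**2.2. A Rigidity Lemma.** We next show that a change of basis cannot cancel a change of tables to first order, even if some blocks are ignored. Let $a,b,*$ be any three distinct states of a variable $i$, and put

$$J=\{(c,c):c\in S_i\}\cup\{(c,e):c\ne a,\ e\ne b\}.$$

Given a parameter $\vartheta$ and matrices $F_{ce}\in\mathcal P_i$, define the linear map

$$\mathcal L(X,v,\Phi)=\Big(\Phi_{ce}K_c+F_{ce}\dot K_c[v]+X_cF_{ce}K_c-F_{ce}K_cX_e\Big)_{(c,e)\in J}.\tag{2.2}$$

Its arguments are $X\in\mathfrak g(O\cup\{i\})$, a variation $v$ of the tables of the variables other than $i$, and matrices $\Phi_{ce}\in\mathcal P_i$ for $(c,e)\in J$. We need two choices of $F$:

1. $F_{ce}=D_{ce}$ for all $c,e$.
2. $F_{ce}=D_{ce}$ for $c\ne e$, while $F_{**}=I$ and $F_{cc}=I-D_{c*}$ for $c\neq *$.

**Lemma 2.2.** *In both cases, $\mathcal L$ is injective for all $\vartheta$ outside a proper algebraic set defined over $\mathbb Q$.*

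*Proof.* It suffices to find one parameter at which $\mathcal L$ is injective. Take $\vartheta=\varepsilon\theta$, replace $X$ by $X/\varepsilon$, and let $\varepsilon\to0$. The limiting map returns the blocks in $J$ of

$$\Phi+Q_v+[X,\widehat Q],$$

where $\widehat Q-Q_\theta$ is a diagonal matrix. We show that this limit is injective.

Suppose these blocks vanish and $X$ commutes with $\mathcal A(B)$, where $B\supseteq O\cup\{i\}$. Let $p,q\in S_B$ differ exactly at $j$, with $(p_i,q_i)\in J$. The $(p,q)$ blocks of $\Phi$, $Q_v$ and $\widehat Q$ are diagonal. So for distinct $h,h'\in S_{W\setminus B}$,

$$X_q(h,h')=\frac{P_j(q_j\mid p,h')}{P_j(q_j\mid p,h)}\,X_p(h,h').\tag{2.3}$$

Suppose $h$ and $h'$ differ on a parent of $j$. There are two cases.

- If $j\ne i$, apply (2.3) from $p$ to $q$ and back. By genericity the product of the two ratios is not 1, so $X_p(h,h')=0$.
- If $j=i$, start with $p_i=b$ and compare the routes $b\to *\to a$ and $b\to a$. All three steps lie in $J$, and the two routes give different factors. So $X_p(h,h')=0$. The pairs $(b,e)\in J$ extend this to every value of $p_i$.

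Thus $X$ commutes with $\mathcal A(B\cup pa(j))$. By (A2), $X$ is diagonal, and $X\mathbf 1=0$ gives $X=0$. The off-diagonal entries of the blocks $(c,c)$ now give $v=0$, and then $\Phi=0$. □

**2.3. The Change of Basis.**

**Lemma 2.3.** *Every rival is generic, and there is an invertible matrix $M$ over $\mathbb Q(\theta,\theta')$ such that*

$$MT^u=T'^{\,u'}M,\qquad ME_o=E'_oM\quad(o\in S_O),\qquad M\mathbf 1=\mathbf 1.\tag{2.4}$$

*Proof.* Let $\pi$ be the stationary row vector, and let $\mathbb F$ be the field generated by the probabilities of finite observed sequences. Then $\mathbb F\subseteq\mathbb Q(\theta)\cap\mathbb Q(\theta')$. For any word $w$ in the letters $T^u$ and $E_o$, the number $\pi w\mathbf 1$ is a sum of observed probabilities.

By Lemma 2.1, we can choose $N$ columns $w\mathbf 1$, the first equal to $\mathbf 1$, that form an invertible matrix $C$. We can also choose $N$ rows $\pi w$ that form an invertible matrix $L$. For each letter $Z$, the matrix

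$$C^{-1}ZC=(LC)^{-1}(LZC)\tag{2.5}$$

is determined by the observed law and has entries in $\mathbb F$.

Let $\partial$ be a derivation of $\mathbb Q(\theta)$ that vanishes on $\mathbb F$, and put $X=-(\partial C)C^{-1}$. Then $X\mathbf 1=0$, and (2.5) gives $\partial Z+[X,Z]=0$ for each letter. Thus $X\in\mathfrak g(O)$, and $\Xi=\partial T+[X,T]$ satisfies

$$\sum_{k=0}^{u-1}T^k\,\Xi\, T^{u-1-k}=0.$$

In an eigenbasis of $T$, this sum multiplies each entry of $\Xi$ by $(\lambda^u-\mu^u)/(\lambda-\mu)$ or by $u\lambda^{u-1}$. These factors are nonzero, so $\Xi=0$. Lemma 2.2, with $i\in O$, gives $X=0$. Hence $\partial T=0$ and $\partial=0$.

It follows that $\mathbb F$ has transcendence degree $d$. A rival with $d'\le d$ must therefore be generic, and so Lemma 2.1 applies to every rival.

Both $N$ and $N'$ now equal the rank of the array $(\pi w_1w_2\mathbf 1)_{w_1,w_2}$. Using the same words in the rival gives $L'C'=LC$, so $C'$ is invertible. By (2.5), $M=C'C^{-1}$ satisfies (2.4). □

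From now on fix a rival and put $R_0=M^{-1}T'M$. Then $R_0^{u'}=T^u$ and $R_0\mathbf 1=\mathbf 1$. Our main task is to show that $u'=u$ and $R_0=T$.

## 3. Single Variable Equations

In the rival, one can vary the probability that a variable switches from $a$ to $b$ while changing only two blocks of $T'$. We now work out what this freedom implies about $R_0$. Throughout this section, blocks refer to one variable $i$ with distinct states $a,b,*$.

**3.1. Scaling One Block.** Call a set $B\supseteq O$ *matched* if its variables and their states have been identified with variables and states of the rival, extending the identification of $O$, so that $ME_p=E'_pM$ for all $p\in S_B$. The set $O$ is matched.

**Lemma 3.1.** *Let $i$ belong to a matched set. There is a derivation $\partial$ of $\mathbb Q(\theta,\theta')$ and a matrix $X\in\mathfrak g(O\cup\{i\})$ such that $\Delta=\partial R_0+[X,R_0]$ vanishes outside the two blocks*

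$$\Delta_{ab}=(R_0)_{ab},\qquad \Delta_{a*}=-M_a^{-1}D'_{ab}(D'_{a*})^{-1}M_a\,(R_0)_{a*}.\tag{3.1}$$

*Proof.* Since $\theta'$ is generic, we may prescribe $\partial D'_{ab}=D'_{ab}$ and $\partial D'_{a*}=-D'_{ab}$, and let $\partial$ vanish on the other switching probabilities of the rival. Here (A1) ensures that the parameters with $x_i=a$ are separate from the others. The only nonzero blocks of $\partial T'$ are then $T'_{ab}$ in position $(a,b)$ and $-D'_{ab}K'_a$ in position $(a,*)$.

Put $X=M^{-1}\partial M$. Differentiating $ME_p=E'_pM$ and $M\mathbf 1=\mathbf 1$ shows that $X\in\mathfrak g(O\cup\{i\})$. Differentiating $MR_0=T'M$ gives $\Delta=M^{-1}(\partial T')M$. □

**3.2. Moving the Parameters.** Consider the space of all candidate roots,

$$\mathcal Y=\{(\vartheta,R):\ \vartheta\in\mathcal U,\ R^{u'}=T_\vartheta^u\}.$$

Any such $R$ commutes with $T_\vartheta^u$ and so is diagonal in its eigenbasis. Near each point of $\mathcal Y$ we therefore have $R=g(T_\vartheta)$, where $g$ is holomorphic on small disjoint discs around the eigenvalues and

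$$g(z)^{u'}=z^u.$$

The branch may differ from one disc to another. In particular, $\mathcal Y\to\mathcal U$ is a finite covering.

Let $\mathcal Y_0$ be the connected component containing $(\theta,R_0)$. It maps onto $\mathcal U$, and it is a smooth irreducible variety of dimension $d$ defined over $\overline{\mathbb Q}$. The point $(\theta,R_0)$ has transcendence degree $d$. Hence any regular function over $\mathbb Q$ that vanishes there vanishes on all of $\mathcal Y_0$.

Write $Dg(T)[\Xi]$ for the derivative of the matrix function $g$ in direction $\Xi$. It is the unique solution $\Delta$ of

$$\sum_{k=0}^{u'-1}R^k\Delta R^{u'-1-k}=\sum_{k=0}^{u-1}T^k\,\Xi\, T^{u-1-k}.\tag{3.2}$$

Uniqueness follows from the eigenbasis calculation in Lemma 2.3. Thus the coefficients of $Dg(T)$ are regular functions on $\mathcal Y$ over $\mathbb Q$.

**Lemma 3.2.** *Let $i\in O$. At every point of $\mathcal Y_0$ there is a nonzero triple $(v,X,s)\in\mathbb C^d\times\mathfrak g(O)\times\mathbb C$ with the following property. If*

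$$\Xi=\dot T[v]+[X,T],\qquad\Delta=Dg(T)[\Xi],$$

*then $\Delta_{ab}=sR_{ab}$, and $\Delta$ vanishes outside the blocks $(a,b)$ and $(a,*)$.*

*Proof.* Take $\partial$ and $X$ from Lemma 3.1, and apply $\partial+[X,\cdot\,]$ to $R_0^{u'}=T^u$. By (3.2), the triple $(\partial\theta,X,1)$ has the required property at $(\theta,R_0)$.

The property is a homogeneous linear system in $(v,X,s)$. It has a nonzero solution exactly when certain minors vanish. These minors are regular functions over $\mathbb Q$, so they vanish throughout $\mathcal Y_0$. □

Lemma 3.2 no longer mentions the rival's parameters. We can therefore move $\vartheta$ to convenient values without having to control $\theta'$ or $M$.

**3.3. The Limiting Equation.** Consider a point of $\mathcal Y_0$ at which $i$ can switch only to $*$. Then $T$ is block triangular, with invertible diagonal blocks $A_c=T_{cc}$. Define

$$g_{ce}(Y)=\frac1{2\pi\mathrm i}\oint g(z)\,(z-A_c)^{-1}Y(z-A_e)^{-1}\,dz,$$

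$$g_{cfe}(Y,Y')=\frac1{2\pi\mathrm i}\oint g(z)\,(z-A_c)^{-1}Y(z-A_f)^{-1}Y'(z-A_e)^{-1}\,dz,$$

where the contour circles each eigenvalue once. These are the usual matrix forms of the divided differences $g[\lambda,\mu]$ and $g[\lambda,\mu,\nu]$ (see [17]). The operator $g_{ce}$ is invertible, because $g$ takes distinct values at distinct eigenvalues and has nonzero derivative.

**Lemma 3.3.** *Let $i\in O$. At every such point, and for all $\Lambda,\Lambda'\in\mathcal P_i$, there is $\Lambda''\in\mathcal P_i$ with*

$$g_{*ab}(\Lambda A_*,\,\Lambda'A_a)=g_{*b}(\Lambda''A_*).\tag{3.3}$$

*Proof.* For a parameter $\omega$, define $\omega^t$ by rescaling the probability that $i$ switches from $c$ to $e$. The factor is $1$ if $e=*$, it is $t^2$ if $c=*$, and it is $t$ otherwise.

Since $A_c$ is invertible, so is $K_c$, and $\mathcal P_iA_c=\mathcal P_iK_c$. We can therefore choose $\omega$ so that $\omega^0$ is the given parameter and

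$$D_{*a}K_*=\Lambda A_*,\qquad D_{ab}K_a=\Lambda'A_a,$$

where the matrices $D_{ce}$ now refer to $\omega$. The space $g_{*b}(\mathcal P_iK_*)$ varies continuously with $\omega$ and has constant dimension. So we may perturb $\omega$, and assume that $D_{ab}\ne0$ and that case 2 of Lemma 2.2 is injective at $\omega$.

For small $t>0$, apply Lemma 3.2 at $(\omega^t,g(T_{\omega^t}))$. In each of $T,R,\Xi,\Delta$, multiply block column $*$ by $t$ and block row $*$ by $1/t$, keeping the same names. This conjugation fixes $X$ and preserves the conclusion of Lemma 3.2. Now

$$T=\bigoplus_c A_c+V,\qquad V=O(t),\qquad V_{ce}=tD_{ce}K_c\quad(c\ne e).$$

Put $t_{ce}=t$ for $c\ne e$ and $t_{cc}=1$. Then $T_{ce}=t_{ce}F^t_{ce}K_c$, where $F^t$ tends to the array $F$ of case 2. Also,

$$\Xi_{ce}=t_{ce}\big(\Phi_{ce}K_c+F^t_{ce}\dot K_c+X_cF^t_{ce}K_c-F^t_{ce}K_cX_e\big),\tag{3.4}$$

where the $\Phi_{ce}\in\mathcal P_i$ are the rescaled variations of the table of $i$. Since probabilities sum to one,

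$$\Phi_{aa}+\Phi_{a*}+t\sum_{e\ne a,*}\Phi_{ae}=0.\tag{3.5}$$

The maps (2.2) formed with $F^t$ converge to an injective map. Hence, uniformly for small $t$,

$$\|X\|+\max_c\|\dot K_c\|+\|\Phi_{aa}\|=O\Big(\max_{(c,e)\in J}\|\Xi_{ce}\|/t_{ce}\Big).\tag{3.6}$$

Expanding the resolvent of $T$ in powers of $V$ gives

$$R_{ab}=t\,g_{ab}(D_{ab}K_a)+O(t^2),\tag{3.7}$$

$$\Delta_{ce}=g_{ce}(\Xi_{ce})+\sum_f\big(g_{cfe}(V_{cf},\Xi_{fe})+g_{cfe}(\Xi_{cf},V_{fe})\big)+O(t^2\|\Xi\|).\tag{3.8}$$

If $\Xi=0$, then $X=0$ by (3.6), so $v=0$, and $s=0$ by (3.7). Since the triple is nonzero, we may normalize it so that $\|\Xi\|=1$. We proceed in three steps.

(1) *Every block of $\Xi$ other than $(a,b)$ is $O(t)$.* For the blocks where $\Delta$ vanishes, this follows from (3.8). It remains to treat $(a,*)$. By (3.6), the quantities $X$, $\dot K_c$ and $\Phi_{aa}$ are $O(1)$. By (3.4), each $t\Phi_{ae}$ is $O(1)$. Then (3.5) gives $\Phi_{a*}=O(1)$, and (3.4) gives $\Xi_{a*}=O(t)$.

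(2) *The matrix $\Xi_{*b}/t$ lies within $O(t)$ of $\mathcal P_iK_*$.* Let $(c,e)\in J$ with $c\neq e$. Since $c\ne a$ and $e\ne b$, the block $\Xi_{ab}$ does not occur in the sum in (3.8). So step (1) gives $\Xi_{ce}=O(t^2)$. Now (3.6) shows that $X$ and $\dot K_c$ are $O(t)$, and the claim follows from (3.4).

(3) *Passage to the limit.* The equation $\Delta_{ab}=sR_{ab}$ gives

$$\Xi_{ab}=st\,\big(D_{ab}K_a+O(t)\big)+O(t).$$

By step (1), $\Xi_{ab}$ stays away from zero. Along a sequence $t\to0$ it therefore converges to a nonzero multiple of $D_{ab}K_a$. The equation $\Delta_{*b}=0$, divided by $t$, reads

$$g_{*b}(\Xi_{*b}/t)+g_{*ab}(D_{*a}K_*,\Xi_{ab})=O(t).$$

With step (2), this gives $g_{*ab}(D_{*a}K_*,D_{ab}K_a)\in g_{*b}(\mathcal P_iK_*)$, which is (3.3). □

## 4. Sequential Recovery of Unobserved Variables

Before applying (3.3), we show that the equality $R_0=T$ is enough to recover the graph. The method is to enlarge a matched set by the parents of one variable at a time.

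**Proposition 4.1.** *Suppose that every variable of $\mathcal M$ has at least three states and that $R_0=T$. Then the two models have the same graph and tables, up to relabeling.*

Let $B$ be matched and $i\in B$. Put $B_1=B\cup pa(i)$ and $B_1'=B\cup pa'(i)$. We first match the joint states of these two sets, and then their individual variables.

**4.1. Recovering the Joint State of the Parents.** Let $a$ be any state of $i$, and let $b,*$ be two other states. Apply Lemma 3.1. The matrix $\Delta=\partial T+[X,T]$ vanishes on the blocks in $J$, so case 1 of Lemma 2.2 gives $X=0$ and $\partial K_c=0$.

Thus $\Delta_{ae}=(\partial D_{ae})K_a$. It follows that $\partial D_{ab}=D_{ab}$ and that $\partial D_{ae}=0$ for $e\ne b,*$. Since $\sum_eD_{ae}=I$, we get $\partial D_{a*}=-D_{ab}$. Comparing with (3.1) and cancelling the invertible block $T_{a*}$ gives

$$M_a^{-1}D'_{ab}(D'_{a*})^{-1}M_a=D_{ab}D_{a*}^{-1}.$$

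By genericity, $D_{ab}D_{a*}^{-1}$ takes different values at different parent configurations, so it generates $\mathcal P_i$. The same is true in the rival. Since $a$ was arbitrary, $M$ conjugates $\mathcal A(pa(i))$ onto $\mathcal A'(pa'(i))$, and hence $\mathcal A(B_1)$ onto $\mathcal A'(B_1')$. We obtain a bijection $\sigma:S_{B_1}\to S'_{B_1'}$ with $ME_p=E'_{\sigma p}M$.

**4.2. Separating the Joint State into Variables.** Now take blocks with respect to $B_1$. We have

$$\det T_{pq}=\kappa_p\prod_{h\in S_{W\setminus B_1}}\ \prod_{j\in B_1}P_j(q_j\mid p,h),$$

where $\kappa_p\ne0$ is the determinant of the transition matrix of the remaining variables. For an integer vector $(n_q)$ with sum zero, let $n_{j,e}=\sum_{q:\,q_j=e}n_q$ be its marginals. Then

$$\prod_q(\det T_{pq})^{n_q}=\prod_{h,j,e}P_j(e\mid p,h)^{n_{j,e}}.\tag{4.1}$$

This product is independent of $p$ exactly when all the marginals vanish. Indeed, the table entries are pairwise nonproportional polynomials of degree one in $\theta$, so they are multiplicatively independent. By (A1), changing $p_j$ replaces the entries of $P_j$ in (4.1) by a disjoint set of entries.

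Let $m_p$ be the determinant of the block of $M$ belonging to $p$. Then $\det T'_{\sigma p,\sigma q}=m_pm_q^{-1}\det T_{pq}$, which changes (4.1) by a factor independent of $p$. So $\sigma$ preserves the lattice of vectors with zero marginals. It therefore preserves the orthogonal complement, which is the space of additive functions $\sum_jf_j(q_j)$.

An additive function with two nonconstant summands takes at least three values. Hence the nonconstant additive functions with values in $\{0,1\}$ are exactly the nonconstant indicators that depend on one variable. Two of these depend on the same variable exactly when their product is additive. It follows that $\sigma$ consists of a bijection of variables and a bijection of states for each variable. This extends the identification of $B$, so $B_1$ is matched.

We repeat until the matched set is closed under parents in both models. By (A2), it is then all of $W$ and all of $W'$. Under this identification $M$ is diagonal, and $M\mathbf 1=\mathbf 1$ gives $M=I$. Thus $T=T'$, and the tables agree as functions of the joint state. A generic table depends on each of its parents, so the graphs agree as well. This proves Proposition 4.1. □

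## 5. Equivalence of Undersampled and Fully Sampled Observation

We can now prove the main result.

**Theorem 5.1.** *Let $\mathcal M$ and $\mathcal M'$ be models, both satisfying (A1) and (A2), with the same observed law. Suppose that $\mathcal M$ is generic and has no isolated variable. Suppose that $\mathcal M'$ is generic or has no more parameters than $\mathcal M$.*

*(a) If every observed variable has at least three states, then $u'=u$, and the two models give the same distribution to the observed variables at all time-steps, including those that were skipped.*

*(b) If every variable of $\mathcal M$ has at least three states, then $\mathcal M'$ is a relabeling of $\mathcal M$.*

It suffices to prove that $u'=u$ and $R_0=T$ under the hypothesis of (a). For then $MT=T'M$, so $\pi'M=\pi$, and (2.4) gives (a). Part (b) follows from Proposition 4.1. We treat the rate first and the matrix second.

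**5.1. Proof for the Sampling Rate.** By (A2) and the absence of isolated variables, every variable is equal to, or an ancestor of, an observed variable that has a parent other than itself. Let $i$ be any observed variable with a parent $j\ne i$.

Let $\mathcal T_i\subseteq\mathcal T$ consist of the absorbing parameters for which $\tau_l$ depends only on $x_l$ whenever $l\ne i$. The monomials (2.1) remain distinct on $\mathcal T_i$, so $\mathcal T_i$ meets $\mathcal U$. Take any point of $\mathcal Y_0$ over $\mathcal T_i\cap\mathcal U$. Lemma 3.3 applies there.

Let $h\in S_{W\setminus\{i\}}$ have $h_j\ne *$, and obtain $h'$ by changing $h_j$ to $*$. Order configurations by replacement of states with $*$. Every factor in (3.3), including each resolvent, is triangular for this partial order, and no configuration lies strictly between $h$ and $h'$. So restriction to the rows and columns $h,h'$ respects products.

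Write $\beta_c=\lambda_{(c,h)}$ and $\gamma_c=\lambda_{(c,h')}$. After restriction,

$$A_c=\begin{pmatrix}\beta_c&\nu\beta_c\\0&\gamma_c\end{pmatrix},\qquad 
(z-A_c)^{-1}=\begin{pmatrix}\dfrac1{z-\beta_c}&\dfrac{\nu\beta_c}{(z-\beta_c)(z-\gamma_c)}\\[2mm]0&\dfrac1{z-\gamma_c}\end{pmatrix},$$

where $\nu=(1-\tau_j(h_j))/\tau_j(h_j)$. We have $\nu\ne0$ because $\beta_*\ne\gamma_*$. Since $j\in pa(i)$, the values of $\Lambda$ and $\Lambda'$ at $h$ and $h'$ can be chosen freely.

Choose $\Lambda=\operatorname{diag}(1,0)$ and $\Lambda'=\operatorname{diag}(0,1)$. The integrand on the left of (3.3) then has only an upper right entry, namely

$$\frac{\nu\beta_*\gamma_a\; z\,g(z)}{(z-\beta_*)(z-\beta_a)(z-\gamma_a)(z-\gamma_b)}.$$

The diagonal entries on the right of (3.3) are $\Lambda''(h)\beta_*\,g[\beta_*,\beta_b]$ and $\Lambda''(h')\gamma_*\,g[\gamma_*,\gamma_b]$. They must vanish, so $\Lambda''(h)=\Lambda''(h')=0$, and the restricted right side is zero. We conclude that the third divided difference of $zg(z)$ vanishes:

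$$(zg)[\beta_*,\beta_a,\gamma_a,\gamma_b]=0.\tag{5.1}$$

Let $r(z)$ be the polynomial of degree at most two that agrees with $zg(z)$ at $\beta_*,\beta_a,\gamma_a$. Equation (5.1) says that it also agrees at $\gamma_b$.

Varying the staying probability of $i$ at $(b,h')$ moves $\gamma_b$ through an open set and fixes the other three points. Therefore $zg(z)=r(z)$ near $\gamma_b$, and

$$r(z)^{u'}=z^{u+u'}.$$

Since $u>0$ and $\deg r\le2$, this forces $u=u'$ and $r(z)=\zeta z^2$ with $\zeta^u=1$. The two rates are therefore equal.

**5.2. Proof for the Transition Matrix.** Since $u=u'$, each ratio $g(\lambda)/\lambda$ is a $u$-th root of unity. It stays constant when the eigenvalue $\lambda$ is followed along a path in $\mathcal Y_0$. At a point over $\mathcal T\cap\mathcal U$, write

$$\zeta_x=g(\lambda_x)/\lambda_x.$$

Call a variable $l$ *neutral* if $\zeta_x$ is independent of $x_l$ at every point of $\mathcal Y_0$ over $\mathcal T\cap\mathcal U$. We will show that all variables are neutral.

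**Lemma 5.2.** *An observed variable $i$ with a parent $j\neq i$ is neutral.*

*Proof.* The set $\mathcal T\cap\mathcal U$ is connected, and each $\lambda_x$ is single-valued on it. So we may move to a point over $\mathcal T_i\cap\mathcal U$ without changing any $\zeta_x$. We use the notation of Section 5.1.

The identity $r(z)=\zeta z^2$ gives

$$\zeta_{(*,h)}=\zeta_{(a,h)}=\zeta_{(a,h')}=\zeta_{(b,h')}=\zeta$$

for all distinct $a,b\ne *$. It remains to prove that $\delta=g(\gamma_*)-\zeta\gamma_*$ is zero.

Take $\Lambda=\Lambda'=\operatorname{diag}(0,1)$ in (3.3). The upper left entry gives $\Lambda''(h)=0$. The second column then gives

$$\gamma_a\begin{pmatrix}g[\beta_*,\gamma_*,\gamma_a,\gamma_b]\\ g[\gamma_*,\gamma_a,\gamma_b]\end{pmatrix}
=\Lambda''(h')\begin{pmatrix}g[\beta_*,\gamma_*,\gamma_b]\\ g[\gamma_*,\gamma_b]\end{pmatrix}.$$

At all four points except possibly $\gamma_*$, we have $g(z)=\zeta z$. With $w=\big((\gamma_*-\beta_*)^{-1},\,1\big)^{\mathsf T}$, the equation becomes

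$$\frac{\gamma_a\,\delta}{(\gamma_*-\gamma_a)(\gamma_*-\gamma_b)}\,w
=\Lambda''(h')\left(\frac{\delta}{\gamma_*-\gamma_b}\,w+\begin{pmatrix}0\\ \zeta\end{pmatrix}\right).$$

The vectors $w$ and $(0,\zeta)^{\mathsf T}$ are linearly independent. Hence $\Lambda''(h')=0$, and then $\delta=0$.

Every configuration of $W\setminus\{i\}$ occurs as $h$ or $h'$ in such a pair, so $i$ is neutral. □

Neutrality passes to more distant ancestors by exchanging eigenvalues along loops.

**Lemma 5.3.** *Every parent of a neutral variable is neutral.*

*Proof.* Let $l$ be neutral and let $j\ne l$ be a parent of $l$. Fix a point of $\mathcal Y_0$ over some $\vartheta\in\mathcal T\cap\mathcal U$. Let $x_j=e\ne *$, and obtain $y$ from $x$ by changing $x_j$ to $*$. We must show that $\zeta_x=\zeta_y$. Since $l$ is neutral, we may assume $x_l\ne *$. Obtain $\bar x,\bar y$ from $x,y$ by changing the state of $l$ to $*$.

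Enlarge $\mathcal T$ to a linear space $\mathcal T^+$ by allowing $j$ to switch from $*$ to $e$ with probability $\eta$. On $\mathcal T^+$, the matrix $T$ is block triangular with diagonal blocks of size one or two. The pairs $\{x,y\}$ and $\{\bar x,\bar y\}$ index two of these blocks. The first is

$$\begin{pmatrix}\mu_x\tau&\mu_x(1-\tau)\\ \mu_y\eta&\mu_y(1-\eta)\end{pmatrix},$$

where $\tau=\tau_j(x_{pa(j)})$ and $\mu_x$ is the probability that all variables other than $j$ keep their states at $x$. Its characteristic polynomial has discriminant

$$\delta_x=\big(\mu_x\tau-\mu_y(1-\eta)\big)^2+4\mu_x\mu_y(1-\tau)\eta.$$

Consider the coordinate $\xi=\tau_l(x_{pa(l)})$. We have $\mu_x=m\xi$, where the monomial $m$ does not involve $\xi$. The coordinate $\xi$ does not occur in $\mu_y$, since $j\in pa(l)$. It does not occur in $\delta_{\bar x}$, since $\bar x_l=*$. As a polynomial in $\xi$, the quadratic $\delta_x$ has discriminant

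$$16\,m^2\mu_y^2\,(1-\tau)\,\eta\,(\eta-\tau),$$

which is not identically zero. Therefore $\delta_x\delta_{\bar x}$ is not a square, and it has an irreducible factor of odd multiplicity.

Take a loop in $\mathcal T^+\cap\mathcal U$, based at $\vartheta$, that circles a general point of the zero set of this factor. Along this loop $\sqrt{\delta_x\delta_{\bar x}}$ changes sign. So exactly one of the pairs $\{\lambda_x,\lambda_y\}$ and $\{\lambda_{\bar x},\lambda_{\bar y}\}$ is exchanged.

The lifted loop ends at a point of $\mathcal Y_0$ over $\vartheta$, with ratios $\hat\zeta$. Neutrality of $l$ holds at both ends, so

$$\zeta_x=\zeta_{\bar x},\qquad \zeta_y=\zeta_{\bar y},\qquad \hat\zeta_x=\hat\zeta_{\bar x}.$$

The last equation is either $\zeta_y=\zeta_{\bar x}$ or $\zeta_x=\zeta_{\bar y}$, according to which pair was exchanged. In both cases $\zeta_x=\zeta_y$. □

By these two lemmas and the first sentence of Section 5.1, all variables are neutral. Thus $R=\zeta T_\vartheta$ at some point of $\mathcal Y_0$, for a single root of unity $\zeta$. The same equation then holds throughout the connected covering $\mathcal Y_0$, so $R_0=\zeta T$. Since $R_0\mathbf 1=T\mathbf 1=\mathbf 1$, we have $\zeta=1$. This completes the proof of Theorem 5.1. □

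**5.3. Consequences and Limits.** Under Theorem 5.1(b), the observed law determines the full graph. It therefore determines all directed and bi-directed edge-lag sets of the fully sampled compressed graph $\mathcal G_O$ of [1]. It also determines the effects of interventions, including those made between measurements. A single trajectory suffices in the limit.

**Corollary 5.4.** *Fix the observed variables and their states. Put a prior on the models with no isolated variable and at least three states per variable. Suppose it gives positive mass to each choice of graph, state sizes and rate, and a positive density to the tables. Then, for each choice and almost every $\theta$, the posterior probability of the true choice, up to relabeling, tends to 1 almost surely along one observed trajectory.*

*Proof.* This is Doob's argument [18]. Almost surely the model is generic, and by the ergodic theorem the trajectory determines its observed law. By Theorem 5.1, choices that are not relabelings of each other have disjoint sets of generic observed laws. These sets are analytic, hence universally measurable. The true choice is thus almost surely a function of the trajectory, and martingale convergence gives the claim. □

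The theorem fails if isolated variables are allowed. When $|W|=1$, the matrix $T^u$ is itself a model at rate 1. Nor can (A1) simply be dropped: an unobserved variable with no parents and one child can be absorbed into that child's table.

The theorem also fails if the observed variable is binary. Take two binary variables, each a parent of the other, and observe one. The two-step argument after (2.3) shows that $(X,v)\mapsto Q_v+[X,Q_\omega]$ is injective for generic positive $\omega$. Its domain has dimension $4+8=12$, so it is a bijection onto the $4\times4$ matrices with zero row sums. The equation

$$(I+X)\,\frac{T_{\varepsilon\omega}^u-I}{\varepsilon}\,(I+X)^{-1}=\frac{T_{\varepsilon\omega'}-I}{\varepsilon}$$

holds at $\varepsilon=0$ with $X=0$ and $\omega'=u\omega$. By the implicit function theorem, it has a solution with $X\in\mathfrak g(O)$ and positive $\omega'$ for all small $\varepsilon>0$ and all nearby $\omega$. So for each $u$, an open set of these models has the same observed law at rate $u$ as a model on the same graph has at rate 1.

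Finally, these results concern identification and consistency. They do not provide a bound on sample size or an efficient search procedure.

## References

[1] I. Davis, E. Kummerfeld, D. Danks and S. Plis. Inferring observed structure for dynamic graphs with unobserved variables. Technical Report CMU-PHIL-193, 2015.

[2] D. Danks and S. Plis. Learning causal structure from undersampled time series. NIPS Workshop on Causality, 2013.

[3] S. Plis, D. Danks, C. Freeman and V. Calhoun. Rate-agnostic (causal) structure learning. NIPS, 2015.

[4] M. Abavisani, D. Danks and S. Plis. GRACE-C: Generalized rate agnostic causal estimation via constraints. arXiv:2205.09235.

[5] M. Gong, K. Zhang, B. Schölkopf, D. Tao and P. Geiger. Discovering temporal causal relations from subsampled data. ICML, 2015.

[6] M. Liu, X. Sun, L. Hu and Y. Wang. Causal discovery from subsampled time series with proxy variables. arXiv:2305.05276.

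[7] P. Geiger, K. Zhang, M. Gong, D. Janzing and B. Schölkopf. Causal inference by identification of vector autoregressive processes with hidden components. ICML, 2015.

[8] S. Salehkaleybar, J. Etesami, N. Kiyavash and K. Zhang. Learning vector autoregressive models with latent processes. AAAI, 2018.

[9] E. Allman, C. Matias and J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics* 37, 2009.

[10] Y. Hu and M. Shum. Nonparametric identification of dynamic models with unobserved state variables. *Journal of Econometrics* 171, 2012.

[11] A. Higgins and K. Jochmans. Learning Markov processes with latent variables from longitudinal data. TSE Working Paper 1366, 2022.

[12] X. Boyen, N. Friedman and D. Koller. Discovering the hidden structure of complex dynamic systems. UAI, 1999.

[13] P. C. B. Phillips. The problem of identification in finite parameter continuous time models. *Journal of Econometrics* 1, 1973.

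[14] M. P. Schützenberger. On the definition of a family of automata. *Information and Control* 4, 1961.

[15] R. Connelly. Generic global rigidity. *Discrete & Computational Geometry* 33, 2005.

[16] S. Lang. *Algebra*, revised third edition. Springer, 2002.

[17] N. J. Higham. *Functions of Matrices*. SIAM, 2008.

[18] J. L. Doob. Application of the theory of martingales. In *Le Calcul des Probabilités et ses Applications*. CNRS, 1949.
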